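# NONLINEAR ERGODIC THEOREMS FOR LEFT REVERSIBLE SEMIGROUPS OF NONEXPANSIVE MAPPINGS WITHOUT AMENABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove nonlinear ergodic theorems for left reversible semigroups acting nonexpansively, with bounded orbits, on closed convex subsets of uniformly convex Banach spaces. Neither an invariant mean nor weak continuity is assumed. Every left reversible semitopological semigroup has one mean which averages each such continuous action to a nonexpansive retraction onto its common fixed points. If the semigroup is also right reversible, this mean can be chosen invariant on the coefficient functions of all these actions. For countable discrete left reversible semigroups, we construct finite averages which converge weakly to a common fixed point when the norm is also Fréchet differentiable. Left reversibility is characterized by the validity of the retraction theorem for all closed right ideals. The proofs rest on an ergodic theorem for trees of preimages of arbitrary nonexpansive mappings.

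*Mathematics Subject Classification*: 47H25, 47H20, 47H09, 43A07.

*Key words and phrases*: Ergodic retraction, Invariant mean, Left reversible semigroup, Martingale, Nonexpansive mapping, Uniformly convex space.

## 1. Introduction

Let $E$ be a uniformly convex real Banach space and let $C\subset E$ be nonempty, closed and convex. Let $S$ be a semitopological semigroup, that is, a semigroup with a Hausdorff topology for which multiplication is separately continuous. Throughout, a *representation* of $S$ is a family $\mathcal S=\{T(t):t\in S\}$ of nonexpansive self-mappings of such a set $C$ for which $T(st)=T(s)T(t)$ and every orbit map $t\mapsto T(t)x$ is continuous and bounded. Its set of common fixed points is $Fix(\mathcal S)$. Its *coefficient functions* are

$$t\mapsto\langle T(t)x,x^*\rangle,\qquad x\in C,\ x^*\in E^*.$$

The semigroup $S$ is *left reversible* if any two closed right ideals meet, *right reversible* if any two closed left ideals meet, and *reversible* if both conditions hold. Left amenable discrete semigroups are left reversible. So are all groups and many other non-amenable semigroups, such as the positive braid monoids.

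The basic problem of nonlinear ergodic theory is to obtain a common fixed point by averaging an orbit. For one mapping it was solved by Baillon [1] in Hilbert space, and by Bruck [3] and Reich [16] in uniformly convex spaces with Fréchet differentiable norm. For amenable semigroups in Hilbert space, Takahashi [20] constructed a nonexpansive retraction $P$ of $C$ onto $Fix(\mathcal S)$ with

$$Px\in\overline{co}\{T(t)x:t\in S\},\qquad PT(s)=T(s)P=P, \tag{1.1}$$

and Rodé [17] proved the corresponding convergence theorem. Lau, Shioji and Takahashi [9] obtained (1.1) for amenable semigroups in uniformly convex spaces. Amenability is also the basis of iterative methods such as those of Saeidi [19]. There a left regular sequence of means $\{\mu_n\}$ is assumed in order to obtain, for bounded $D\subset C$,

$$\lim_{n\to\infty}\ \sup_{x\in D}\|T(s)T(\mu_n)x-T(\mu_n)x\|=0,\qquad\forall s\in S. \tag{1.2}$$

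For the mere existence of a common fixed point, Lim [11] showed that left reversibility suffices. His theorem does not place a fixed point in the closed convex hull of an orbit, since that hull need not be invariant. For right reversible semigroups, Takahashi [21] and Lau and Takahashi [10] studied the set

$$W(x)\cap Fix(\mathcal S),\qquad W(x):=\bigcap_{s\in S}\overline{co}\{T(ts)x:t\in S\}. \tag{1.3}$$

It has at most one point when the norm is Fréchet differentiable [10], which leaves the question of whether it has any. In Hilbert space, asymptotic centers lie in the closed convex hull of the orbit, and they have been used in this way to locate fixed points and to study ergodic retractions; see [7, 13]. This feature is lost in other spaces. Recently, Wiśnicki [22, Theorem 3.1] obtained left invariant means for nonexpansive actions of left reversible semigroups by *weakly continuous* mappings of weakly compact sets. Without weak continuity such means need not exist, even in Hilbert space (Example 4.5).

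In this paper, motivated by [9, 10, 19], we prove the following.

* If $S$ is left reversible, one mean $\mu$ makes $T(\mu)$ a nonexpansive retraction onto $Fix(\mathcal S)$ for every representation (Theorem 4.1). Conversely, $S$ is left reversible if this holds for all its closed right ideals (Theorem 4.3).
* If $S$ is reversible, the translation invariant space generated by all coefficient functions has a two-sided invariant mean (Theorem 4.2). Thus the invariant mean that is usually assumed exists automatically. In particular, (1.1) holds and the set (1.3) is nonempty.
* If $S$ is countable, discrete and left reversible, explicit finite means $\mu_n$, depending only on $S$, satisfy (1.2). If the norm is also Fréchet differentiable, $T(\mu_n)x$ converges weakly to a common fixed point (Theorem 5.1).

The idea is to average backwards. In place of almost invariant sets we use trees of preimages, which left reversibility always supplies. Theorem 3.1 shows that the Cesàro mean of a tall tree is almost fixed, with no relations assumed between the mappings. Its proof combines an inequality of Bruck [4] with a martingale argument. The use of preimages for left reversible semigroups goes back to Mitchell [12], and the use of probability to find invariant means goes back to Ryll-Nardzewski [18].

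## 2. Preliminaries

For a bounded function $f$ on $S$, put $(l_sf)(t)=f(st)$ and $(r_sf)(t)=f(ts)$. Let $RUC(S)$ be the space of bounded continuous real functions $f$ for which $s\mapsto r_sf$ is norm continuous. It is translation invariant, and it contains the constants and all coefficient functions.

A *mean* is a functional $\mu\in RUC(S)^*$ with $\|\mu\|=\mu(1)=1$. The means form a weak\* compact convex set. A *finite mean* is a convex combination of point evaluations $\delta_t$. For a representation $\mathcal S$, define $T(\mu)$ by

$$\langle T(\mu)x,x^*\rangle=\mu_t\langle T(t)x,x^*\rangle .$$

Then $T(\mu)$ is nonexpansive, it is the identity on $Fix(\mathcal S)$, and $T(\mu)x\in\overline{co}\{T(t)x:t\in S\}$. The map $\mu\mapsto T(\mu)x$ is weak\*-to-weak continuous, and $T(r_s^*\mu)=T(\mu)T(s)$.

By [23, Theorem 2], there is a continuous, strictly increasing, convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that

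$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-g(\|x-y\|),\qquad\|x\|,\|y\|\le1. \tag{2.1}$$

Let $X$ be a random variable with finitely many values in the unit ball. Applying (2.1) to $X$ and $\mathbb EX$ and using Jensen's inequality, we get

$$2\,\mathbb E\,g(\|X-\mathbb EX\|)\le\mathbb E\|X\|^2-\|\mathbb EX\|^2. \tag{2.2}$$

**Lemma 2.1.** ([2]). *Let $T:C\to C$ be nonexpansive. Then $Fix(T)$ is closed and convex. It contains every weak cluster point of a bounded sequence $\{z_n\}\subset C$ with $\|Tz_n-z_n\|\to0$.*

**Lemma 2.2.** ([3, 4]). *For $p\ge1$ and $\varepsilon>0$ there is $\eta>0$, depending only on $E,p,\varepsilon$, with the following property. If $T:C\to E$ is nonexpansive and $x_1,\dots,x_p\in C$ satisfy*

$$\|x_i-x_j\|\le1,\qquad\|x_i-x_j\|-\|Tx_i-Tx_j\|\le\eta,\qquad\forall i,j,$$

*then $\|T(\frac1p\sum_i x_i)-\frac1p\sum_i Tx_i\|\le\varepsilon$.*

We need an averaged form of this lemma. For a finitely valued random variable $X$ in $C$ and an independent copy $X'$, put

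$$\operatorname{def}(T,X):=\mathbb E\big(\|X-X'\|-\|TX-TX'\|\big).$$

**Lemma 2.3.** *For $\varepsilon>0$ there is $K>0$, depending only on $E$ and $\varepsilon$, such that*

$$\|T(\mathbb EX)-\mathbb E\,TX\|\le\varepsilon d+K\operatorname{def}(T,X)$$

*whenever $T:C\to E$ is nonexpansive and the range of $X$ is a finite subset of $C$ of diameter at most $d$.*

*Proof.* By rescaling, assume $d=1$. Let $Z_j$ be the average of $2^j$ independent copies of $X-\mathbb EX$. If $Z_j'$ is an independent copy of $Z_j$, then $\mathbb E\|Z_j-Z_j'\|\ge\mathbb E\|Z_j\|$. Hence (2.1) gives

$$\mathbb E\|Z_{j+1}\|^2\le\mathbb E\|Z_j\|^2-g(\mathbb E\|Z_j\|).$$

Since $\mathbb E\|Z_j\|$ is nonincreasing, $j\,g(\mathbb E\|Z_j\|)\le1$. Choose $j$ with $g^{-1}(1/j)\le\varepsilon/2$, put $p=2^j$, and take $\eta$ from Lemma 2.2 for $p$ and $\varepsilon/2$.

For independent copies $X_1,\dots,X_p$ of $X$ with average $\bar X$, we have

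$$\|T(\mathbb EX)-\mathbb E\,TX\|\le\mathbb E\|\mathbb EX-\bar X\|+\mathbb E\Big\|T\bar X-\frac1p\sum_iTX_i\Big\|.$$

The first term is at most $\varepsilon/2$. The norm in the second term is always at most $1$. It is at most $\varepsilon/2$ unless $T$ shortens some distance $\|X_i-X_{i'}\|$ by more than $\eta$. By Markov's inequality, that event has probability at most $p^2\operatorname{def}(T,X)/\eta$. So $K=p^2/\eta$ works. ∎

**Lemma 2.4.** *Suppose that the norm of $E$ is also Fréchet differentiable, and let $J$ be the duality mapping.*

(i) ([16]). *If $T_n:C\to C$ are nonexpansive, $x_{n+1}=T_nx_n$, and $p,q\in\bigcap_nFix(T_n)$, then $\lim_n\langle x_n,J(p-q)\rangle$ exists.*

(ii) ([10]). *If $S$ is right reversible, the set (1.3) has at most one point.*

## 3. Backward Trees

Let $A$ be a finite alphabet with a probability vector $\pi$. We write $|u|$ for the length of a word $u$, $uv$ for concatenation, and $\varnothing$ for the empty word. Put $\pi(a_1\dots a_k)=\pi(a_1)\cdots\pi(a_k)$ and $\pi(\varnothing)=1$. Then

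$$\theta_n(u):=\frac{\pi(u)}n,\qquad|u|<n,$$

is a probability distribution on words. Under it, the length is uniform on $\{0,\dots,n-1\}$ and the letters are independent.

Let $T_a:C\to C$, $a\in A$, be nonexpansive. A *backward tree of height $n$ and size $d>0$* is a family $\{x_u:|u|\le n\}\subset C$ of diameter at most $d$ such that

$$\|T_ax_{ua}-x_u\|\le\frac dn,\qquad|u|<n,\ a\in A.$$

It is *exact* if $T_ax_{ua}=x_u$ for all these $u,a$. Its *mean* is $z=\sum_u\theta_n(u)x_u$.

**Theorem 3.1.** *There is a sequence $\varepsilon_n\to0$, depending only on the uniformly convex space $E$, such that the mean $z$ of every backward tree of height $n$ and size $d$ satisfies*

$$\sum_{a\in A}\pi(a)\|T_az-z\|\le\varepsilon_nd. \tag{3.1}$$

*Moreover, if $R_a:C\to C$ are nonexpansive and $\|T_ax-T_ay\|\le\|R_ax-R_ay\|$ for all $x,y\in C$ and $a\in A$, then*

$$\sum_{a\in A}\pi(a)\Big\|\sum_u\theta_n(u)R_ax_{ua}-R_az\Big\|\le\varepsilon_nd. \tag{3.2}$$

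*Proof.* Taking $R_a=T_a$ in (3.2) gives (3.1), after adding $1/n$ to $\varepsilon_n$. By rescaling, assume $d=1$. Let $e_n\le1$ be the supremum of the left side of (3.2) over all the data. We must show that $e_n\to0$.

Fix $\varepsilon>0$ and let $K$ be as in Lemma 2.3. Fix an integer $q\ge1$, put $L=2^q$, and let $n\ge3L$. Put

$$N=n-L,\qquad\gamma=\frac LN,\qquad\sigma=\varepsilon+\frac{4K}q,\qquad\rho=g^{-1}\Big(\frac2q\Big).$$

Let $U,U'$ be random words with law $\theta_N$. A random word of prescribed length will have independent letters with law $\pi$, and $V_k$ denotes such a word of length $k$. Random words with different names are independent. Define

$$b_v:=\mathbb E\,x_{Uv},\qquad|v|\le L.$$

For $k\le L$, the length of $UV_k$ is uniform on $\{k,\dots,k+N-1\}$. So the law of $UV_k$ is at total variation distance $k/N$ from $\theta_N$, and at distance $L/n\le\gamma$ from $\theta_n$. Since the tree has diameter at most $1$,

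$$\|\mathbb E\,b_{V_kw}-b_w\|\le\frac kN\quad(k+|w|\le L),\qquad\|\mathbb E\,b_{V_k}-z\|\le\gamma. \tag{3.3}$$

For $w=a_1\dots a_l$, write $T_w=T_{a_1}\cdots T_{a_l}$. Induction on $l$ gives

$$\|T_wx_{vw}-x_v\|\le\frac{|w|}n,\qquad|vw|\le n. \tag{3.4}$$

The rest of the proof has four steps.

**Step 1.** Put $D_k=\mathbb E\|x_{UV_k}-x_{U'V_k}\|+2k/n$. For $k+l\le L$,

$$0\le\sum_{|v|=k,\ |w|=l}\pi(vw)\operatorname{def}(T_w,x_{Uvw})\le D_{k+l}-D_k. \tag{3.5}$$

*Proof of Step 1.* By (3.4),

$$\|T_wx_{Uvw}-T_wx_{U'vw}\|\ge\|x_{Uv}-x_{U'v}\|-\frac{2l}n .$$

Subtract from $\|x_{Uvw}-x_{U'vw}\|$ and average. In particular, $D_k$ is nondecreasing, and $0\le D_k\le2$.

**Step 2.** There is $k$ with $1\le k\le L/2$ such that, for random words $V,W$ of length $k$ and $c_w:=\mathbb E\,b_{Vw}$,

$$D_{2k}-D_k\le\frac4q,\qquad\mathbb E\|b_{VW}-c_W\|\le\rho. \tag{3.6}$$

*Proof of Step 2.* Put $Q_k=\mathbb E\|b_{V_k}-z\|^2\in[0,1]$. For $k\le L/2$, let $\rho_k$ denote the expectation in (3.6). By (3.3),

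$$\|c_w-z\|^2\ge\|b_w-z\|^2-\frac{2k}N .$$

Apply (2.2) to $b_{Vw}-z$ for each $w$, and average over $w$. The convexity of $g$ yields

$$2g(\rho_k)\le Q_{2k}-Q_k+\frac{2k}N .$$

Summing over $k=1,2,4,\dots,2^{q-1}$, we obtain

$$\sum_k\big(2g(\rho_k)+D_{2k}-D_k\big)\le1+\frac{2L}N+2\le4.$$

One of these $q$ terms is at most $4/q$. Its two parts are nonnegative, so (3.6) follows. We fix this $k$ from now on.

**Step 3.** $\mathbb E\|b_{V_{2k}}-z\|\le2\sigma+3\rho+4\gamma$.

*Proof of Step 3.* Apply Lemma 2.3 to $T_w$ and $x_{Uvw}$, and average over $|v|=|w|=k$. By (3.4), (3.5) and (3.6),

$$\mathbb E\|T_Wb_{VW}-b_V\|\le\sigma+\gamma.$$

Let $V'$ be another random word of length $k$. Since $T_W$ is nonexpansive, (3.6) gives

$$\mathbb E\|b_V-b_{V'}\|\le2(\sigma+\gamma)+\mathbb E\|b_{VW}-b_{V'W}\|\le2(\sigma+\gamma+\rho).$$

By Jensen's inequality and (3.3), it follows that

$$\mathbb E\|b_V-z\|\le2\sigma+2\rho+3\gamma.$$

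The word $W$ has the same law as $V$. So the claim follows from (3.3), (3.6) and

$$\|b_{VW}-z\|\le\|b_{VW}-c_W\|+\|c_W-b_W\|+\|b_W-z\|.$$

**Step 4.** $e_n\to0$.

*Proof of Step 4.* The hypothesis on $R_a$ gives $\operatorname{def}(R_a,X)\le\operatorname{def}(T_a,X)$. Use (3.5) with lengths $2k-1$ and $1$. As $D_{2k}-D_{2k-1}\le4/q$, Lemma 2.3 yields

$$\sum_{|v|=2k-1,\ a\in A}\pi(va)\|\mathbb E\,R_ax_{Uva}-R_ab_{va}\|\le\sigma.$$

By Step 3 we may replace $R_ab_{va}$ by $R_az$ at the cost of $2\sigma+3\rho+4\gamma$. Moving the average over $v$ inside the norm, we get

$$\sum_a\pi(a)\|\mathbb E\,R_ax_{UV_{2k-1}a}-R_az\|\le3\sigma+3\rho+4\gamma.$$

Replacing the law of $UV_{2k-1}$ by $\theta_n$ costs at most $\gamma$. Hence $e_n\le3\sigma+3\rho+5\gamma$ for $n\ge3L$, and

$$\limsup_{n\to\infty}e_n\le3\varepsilon+\frac{12K}q+3g^{-1}\Big(\frac2q\Big).$$

Let $q\to\infty$ and then $\varepsilon\to0$. ∎

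**Remark 3.2.** For an exact tree in a Hilbert space, the classical computation behind Baillon's theorem can be run backwards, and it gives a rate. Indeed,

$$\|T_az-z\|^2+\sum_u\theta_n(u)\|x_u-z\|^2=\sum_u\theta_n(u)\|x_u-T_az\|^2\le\sum_u\theta_n(u)\|x_{ua}-z\|^2.$$

After averaging over $a$ the levels telescope, so $\sum_a\pi(a)\|T_az-z\|^2\le d^2/n$.

## 4. Ergodic Retractions

We now show that left reversibility provides backward trees inside every orbit.

**Theorem 4.1.** *Let $S$ be a left reversible semitopological semigroup. There is a mean $\mu$ such that, for every representation $\mathcal S$ of $S$ in a uniformly convex Banach space, $P=T(\mu)$ is a nonexpansive retraction of $C$ onto $Fix(\mathcal S)$ and*

$$Px\in\overline{co}\{T(t)x:t\in S\},\qquad\forall x\in C.$$

*Proof.* Fix a finite family $\{s_a:a\in A\}\subset S$, with $\pi$ uniform on $A$. Fix also a finite family $\Phi$ of pairs $(\mathcal S,x)$, each consisting of a representation and a point of its domain. Let $d>0$ bound the diameters of the corresponding orbits. Define

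$$I_0=S,\qquad I_{j+1}=\bigcap_{a\in A}\overline{s_aI_j}. \tag{4.1}$$

By induction and left reversibility, each $I_j$ is a nonempty closed right ideal.

Given $n$, choose $t_\varnothing\in I_n$. Suppose that $|u|<n$ and $t_u\in I_{n-|u|}$ has been chosen. By (4.1) and continuity of the orbit maps, for each $a$ there is $t_{ua}\in I_{n-|u|-1}$ with

$$\|T(s_at_{ua})x-T(t_u)x\|\le\frac dn,\qquad\forall(\mathcal S,x)\in\Phi.$$

Thus $\{T(t_u)x\}$ is a backward tree of height $n$ and size $d$ for the mappings $T(s_a)$. Put

$$\lambda_n=\sum_u\theta_n(u)\delta_{t_u}. \tag{4.2}$$

The mean of the tree is $T(\lambda_n)x$. By (3.1) and Lemma 2.1, every weak\* cluster point $\mu$ of $\{\lambda_n\}$ satisfies

$$T(\mu)x\in Fix(T(s_a)),\qquad\forall a\in A,\ \forall(\mathcal S,x)\in\Phi.$$

Each condition $T(\mu)x\in Fix(T(s))$ defines a weak\* closed set of means, because $Fix(T(s))$ is weakly closed. We have shown that these sets have the finite intersection property. Any mean in their intersection has the required properties. ∎

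Let $X(S)\subset RUC(S)$ be the closed linear span of the constants, the coefficient functions of all representations of $S$, and their left translates. A right translate of a coefficient function is a coefficient function, so $X(S)$ is invariant under left and right translations.

**Theorem 4.2.** *Let $S$ be a reversible semitopological semigroup. Then the mean $\mu$ of Theorem 4.1 can be chosen so that*

$$\mu(l_sf)=\mu(r_sf)=\mu(f),\qquad\forall f\in X(S),\ \forall s\in S.$$

*In particular, every representation of $S$ in a uniformly convex Banach space has a nonexpansive retraction onto $Fix(\mathcal S)$ satisfying (1.1).*

*Proof.* Let $\mathcal M$ be the set of means $\mu$ such that

$$T(l_s^*\mu)x=T(\mu)x\in Fix(T(s)) \tag{4.3}$$

for all $s$, all representations and all $x$. It is weak\* compact and convex, and $r_s^*\mathcal M\subset\mathcal M$ for every $s$.

**Step 1.** $\mathcal M\ne\varnothing$.

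*Proof of Step 1.* By compactness, it suffices to satisfy (4.3) for finitely many elements $s_1,\dots,s_m$ and a finite family $\Phi$ of pairs. By right reversibility, choose $s_0\in\bigcap_{i=1}^m\overline{Ss_i}$. In every representation,

$$\|T(s_0)y-T(s_0)y'\|\le\|T(s_i)y-T(s_i)y'\|,\qquad\forall y,y'\in C.$$

Construct $t_u$ and $\lambda_n$ as in Theorem 4.1, with $A=\{0,1,\dots,m\}$. Put

$$\lambda_n'=\sum_u\theta_n(u)\delta_{t_{u0}}.$$

Let $(\mathcal S,x)\in\Phi$ and $z_n=T(\lambda_n)x$. Apply (3.2), first with $R_0$ the identity and then with $R_0=T(s_i)$, the other $R_a$ being the identity. We get

$$\|T(\lambda_n')x-z_n\|\to0,\qquad\|T(l_{s_i}^*\lambda_n')x-T(s_i)z_n\|\to0.$$

Also $\|T(s_i)z_n-z_n\|\to0$ by (3.1). So every weak\* cluster point of $\{\lambda_n'\}$ satisfies the required conditions.

**Step 2.** The set $\mathcal N=\bigcap_{s\in S}r_s^*\mathcal M$ is nonempty, weak\* compact and convex, and $\mathcal N\subset r_s^*\mathcal N$ for every $s\in S$.

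*Proof of Step 2.* This is a standard compactness argument; compare [22, Lemma 3.2]. Put $\mathcal M_s=r_s^*\mathcal M$. We have $r_{ts}^*=r_s^*r_t^*$, and $t\mapsto r_t^*\mu$ is weak\* continuous. Hence $\mathcal M_w\subset\mathcal M_s$ whenever $w\in\overline{Ss}$. By right reversibility, the compact convex sets $\mathcal M_s$ are directed downwards, so $\mathcal N\neq\varnothing$.

Let $\nu\in\mathcal N$ and $s\in S$. For every $t$ we have $\nu\in\mathcal M_{ts}=r_s^*\mathcal M_t$. The compact sets $\{\nu'\in\mathcal M_t:r_s^*\nu'=\nu\}$ are therefore nonempty and directed downwards. A common point is a preimage of $\nu$ in $\mathcal N$.

For the next step, fix a representation. Let $Y_0$ be the space of finitely supported real measures on $C$ of total mass zero. For $\alpha\in Y_0$, put

$$\alpha^t=\sum_y\alpha(y)T(t)y\in E.$$

Let $\tau_s\alpha$ be the image of $\alpha$ under $T(s)$, so that $(\tau_s\alpha)^t=\alpha^{ts}$. The closed left ideals of $S$ generate a filter $\mathfrak F$.

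**Step 3.** The limit $|\alpha|=\lim_{t,\mathfrak F}\|\alpha^t\|$ exists, and $|\tau_s\alpha|=|\alpha|$. The Banach space $Y$ obtained by completing $Y_0/\{\alpha:|\alpha|=0\}$ is uniformly convex.

*Proof of Step 3.* On $\overline{St}$, the function $w\mapsto\|T(w)y-T(w)y'\|$ does not exceed its value at $t$. So, given $\eta>0$, there is a closed left ideal $I$ on which each of these functions, for $y,y'\in\operatorname{supp}\alpha$, is within $\eta$ of its infimum over $S$. For $t\in I$, no $T(s)$ shortens a distance in $T(t)(\operatorname{supp}\alpha)$ by more than $\eta$.

Write $\alpha\neq0$ as a multiple of the difference of two probability measures on its support. Apply Lemma 2.3 to $T(s)$ and to the images of these two measures under $T(t)$. Given $\varepsilon>0$, we obtain for sufficiently small $\eta$

$$\|\alpha^{st}\|\le\|\alpha^t\|+\varepsilon,\qquad\forall t\in I,\ \forall s\in S.$$

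Since $\overline{St}\in\mathfrak F$, it follows that

$$\limsup_{t,\mathfrak F}\|\alpha^t\|\le\inf_{t\in I}\|\alpha^t\|+\varepsilon\le\liminf_{t,\mathfrak F}\|\alpha^t\|+\varepsilon.$$

Thus the limit exists, and it defines a seminorm.

Next, suppose that $\|\alpha^{ts}\|$ is within $\varepsilon$ of $|\tau_s\alpha|$ for all $t$ in a closed left ideal $I'$. Then $\|\alpha^w\|$ is within $\varepsilon$ of $|\tau_s\alpha|$ on the closed left ideal $\overline{I's}$. Hence $|\tau_s\alpha|=|\alpha|$.

Finally, (2.1) passes to the limit for elements of seminorm less than $1$, and then by continuity to the closed unit ball of $Y$. So $Y$ is uniformly convex.

**Step 4.** There is $\mu\in\mathcal N$ with $T(\mu)T(s)=T(\mu)$ for all $s$ and all representations.

*Proof of Step 4.* By compactness, it suffices to treat a finite family $\{s_a:a\in A\}$. Let $\pi$ be uniform. By Step 2, there are $\nu_u\in\mathcal N$, indexed by all words, with $r_{s_a}^*\nu_{ua}=\nu_u$. Fix a free ultrafilter $\mathfrak U$ on the positive integers and take the weak\* limits

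$$\beta_v=\lim_{n,\mathfrak U}\sum_u\theta_n(u)\nu_{uv}\in\mathcal N.$$

These means do not depend on any representation, and they satisfy

$$\beta_v=r_{s_a}^*\beta_{va},\qquad\beta_v=\sum_a\pi(a)\beta_{av}. \tag{4.4}$$

The second identity holds because its two sides differ by at most $2/n$ in norm before the limit is taken.

Now fix a representation and $x^*\in E^*$, and let $Y$ be as in Step 3. Define

$$\ell_v(\alpha)=\sum_y\alpha(y)\langle T(\beta_v)y,x^*\rangle=(\beta_v)_t\langle\alpha^t,x^*\rangle.$$

For every $s$ we have $\beta_v\in r_s^*\mathcal M$, and so the absolute value of $\ell_v(\alpha)$ is at most $\|x^*\|\sup_{t\in Ss}\|\alpha^t\|$. Every closed left ideal contains a set $Ss$. Hence $\ell_v\in Y^*$ and $\|\ell_v\|\le\|x^*\|$.

The first identity in (4.4) gives $\ell_v=\ell_{va}\circ\tau_{s_a}$. Since the maps $\tau_s$ are isometries, iteration yields

$$\|\ell_a-\ell_\varnothing\|\le\|\ell_{aw}-\ell_w\|\qquad\text{for every word }w. \tag{4.5}$$

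Let $a_1,a_2,\dots$ be independent letters with law $\pi$. By the second identity in (4.4), $M_k=\ell_{a_k\dots a_1}$ is a uniformly bounded martingale in $Y^*$. This space is reflexive, so the martingale converges in mean [5, Chapter V]. From (4.5),

$$\sum_a\pi(a)\|\ell_a-\ell_\varnothing\|\le\mathbb E\|M_{k+1}-M_k\|\to0.$$

Therefore $\ell_\varnothing=\ell_a\circ\tau_{s_a}=\ell_\varnothing\circ\tau_{s_a}$. Evaluate this at $\alpha=\delta_x-\delta_p$, where $p\in Fix(\mathcal S)$ exists by Theorem 4.1. As $x^*$ is arbitrary, we get $T(\beta_\varnothing)x=T(\beta_\varnothing)T(s_a)x$. This proves Step 4.

Let $\mu$ be as in Step 4 and let $f$ be a coefficient function. Then $\mu(l_sf)=\mu(f)$ by (4.3), and $\mu(r_sf)=\mu(f)$ by Step 4. Since $l_sl_tf=l_{ts}f$ and $r_sl_tf=l_tr_sf$, both invariances extend to the left translates of $f$, and hence to $X(S)$. ∎

The next theorem shows that the hypothesis of Theorem 4.1 is the weakest possible one that is inherited by closed right ideals.

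**Theorem 4.3.** *For a semitopological semigroup $S$, the following are equivalent.*

(i) *$S$ is left reversible.*

(ii) *The conclusion of Theorem 4.1 holds for every closed right ideal of $S$.*

(iii) *For every closed right ideal of $S$ and every representation of it on the Euclidean plane with a common fixed point, the closed convex hull of each orbit contains a common fixed point.*

*Proof.* Assume (i), and let $R$ be a closed right ideal of $S$. Each closed right ideal $I$ of $R$ contains $\overline{IR}$, which is a closed right ideal of $S$. So $R$ is left reversible, and (ii) follows from Theorem 4.1. Clearly (ii) implies (iii).

Suppose that $R_1,R_2$ are disjoint closed right ideals of $S$. Let $e_1,e_2$ be the standard basis of the plane, and put $T(t)x=\|x\|e_i$ for $t\in R_i$. This is a representation of the closed right ideal $R_1\cup R_2$. Its only common fixed point is $0$, while the orbit of $e_1$ is $\{e_1,e_2\}$. So (iii) fails. ∎

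**Remark 4.4.** The passage to right ideals is needed in (iii). The monoid $\langle a,b,c\mid ab=ac=1\rangle$ is not left reversible. However, in any representation, $T(b)$ and $T(c)$ are isometric, hence affine, on the convex set $Fix(T(1))$, which contains all orbits. The Ryll-Nardzewski theorem [18] gives a point in the closed convex hull of each orbit that is fixed by both, and therefore by $T(a)$.

The following example shows that Theorem 4.1 cannot be obtained by producing a left invariant mean. It also shows that right reversibility cannot be dropped from Theorem 4.2.

**Example 4.5.** *There is a countable discrete left reversible semigroup $S$, with a representation on $\ell^2$, such that no left invariant subspace of $\ell^\infty(S)$ containing $1$ and the coefficient functions has a left invariant mean.*

Let $\mathbb N=\{0,1,\dots\}$. For surjections $f,h:\mathbb N\to\mathbb N$, enumerate the infinite set $\{(i,j):f(i)=h(j)\}$ as $\{(u(k),v(k)):k\in\mathbb N\}$. Then $u,v$ are surjective and $f\circ u=h\circ v$. By repeatedly adjoining such pairs and forming compositions, we can embed any finite set of surjections in a countable left reversible semigroup.

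Choose such a semigroup $S$ containing surjections $f_0,f_1,h_0,h_1,h_2$ with

$$f_i^{-1}(0)=2\mathbb N+i,\qquad h_i^{-1}(0)=3\mathbb N+i.$$

Define

$$(T(s)x)_j=\Big(\sum_{s(i)=j}x_i^2\Big)^{1/2},\qquad x\in\ell^2(\mathbb N).$$

These mappings preserve the norm, are nonexpansive by the triangle inequality, and satisfy $T(s\circ t)=T(s)T(t)$. The coefficient function $\varphi(t)=\langle T(t)e_0,e_0\rangle$ is the indicator of $\{t:t(0)=0\}$. Hence

$$l_{f_0}\varphi+l_{f_1}\varphi=1=l_{h_0}\varphi+l_{h_1}\varphi+l_{h_2}\varphi.$$

A left invariant mean would give $\varphi$ both the values $1/2$ and $1/3$.

## 5. Weak Convergence

Let $S=\{s_1,s_2,\dots\}$ be a countable discrete left reversible semigroup, with repetitions allowed in the list. For each $n$, take

$$A=\{1,\dots,n\},\qquad\pi(i)=\frac{2^{-i}}{1-2^{-n}}.$$

The closures in (4.1) are now superfluous. So there are elements $t_u\in S$, $|u|\le n$, depending on $n$ but on no representation, such that

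$$s_it_{ui}=t_u,\qquad|u|<n,\ i\in A.$$

Define $\lambda_n$ by (4.2), and put

$$\mu_n=\lambda_n*\lambda_{n-1}*\dots*\lambda_1,$$

where convolution is the bilinear extension of $\delta_s*\delta_t=\delta_{st}$. The convolution will remove the need for any right-sided hypothesis on $S$.

**Theorem 5.1.** *Let $S$, $\{\lambda_n\}$ and $\{\mu_n\}$ be as above, and let $\mathcal S$ be a representation of $S$ in a uniformly convex Banach space $E$.*

(i) *Both $\{\lambda_n\}$ and $\{\mu_n\}$ satisfy (1.2) for every bounded $D\subset C$.*

(ii) *If the norm of $E$ is Fréchet differentiable, then for every $x\in C$ the sequence $\{T(\mu_n)x\}$ converges weakly to a point $Px\in Fix(\mathcal S)$. The mapping $P$ is a nonexpansive retraction of $C$ onto $Fix(\mathcal S)$.*

*Proof.* By nonexpansiveness, the orbits of the points of $D$ have diameters bounded by some $d>0$.

**Step 1.** $\{\lambda_n\}$ satisfies (1.2).

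*Proof of Step 1.* If the orbit of $y$ has diameter at most $d$, then $\{T(t_u)y\}$ is an exact backward tree of size $d$. As $\pi(i)\ge2^{-i}$, (3.1) gives

$$\|T(s_i)T(\lambda_n)y-T(\lambda_n)y\|\le2^i\varepsilon_nd,\qquad n\ge i. \tag{5.1}$$

**Step 2.** $\{\mu_n\}$ satisfies (1.2).

*Proof of Step 2.* Let $x\in D$ and $n>i$. Let $\xi$ be a random element of $S$ with law $\mu_{n-1}$, and put $X=T(\lambda_n)T(\xi)x$. Then $\mathbb EX=T(\mu_n)x$. The values of $X$ lie in the convex hull of the orbit of $x$, which has diameter at most $d$.

The orbit of $T(\xi)x$ is contained in that of $x$. So (5.1) gives $\|T(s_i)X-X\|\le2^i\varepsilon_nd$, and consequently $\operatorname{def}(T(s_i),X)\le2^{i+1}\varepsilon_nd$. By Lemma 2.3,

$$\|T(s_i)T(\mu_n)x-T(\mu_n)x\|\le\big(\varepsilon+(2K+1)2^i\varepsilon_n\big)d.$$

Let $n\to\infty$ and then $\varepsilon\to0$.

**Step 3.** Assertion (ii) holds.

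*Proof of Step 3.* Let $p,q$ be weak cluster points of the bounded sequence $\{T(\mu_n)x\}$. By Step 2 and Lemma 2.1, $p,q\in Fix(\mathcal S)$. Take independent random elements $\xi_n$ of $S$ with laws $\lambda_n$, and put

$$X_n=T(\xi_n)\cdots T(\xi_1)x.$$

By Lemma 2.4(i), $\langle X_n,J(p-q)\rangle$ converges along every sample path. Since $\mathbb EX_n=T(\mu_n)x$, the bounded convergence theorem shows that $\langle T(\mu_n)x,J(p-q)\rangle$ converges. Therefore

$$\|p-q\|^2=\langle p,J(p-q)\rangle-\langle q,J(p-q)\rangle=0.$$

So $\{T(\mu_n)x\}$ converges weakly. The limit mapping is the identity on $Fix(\mathcal S)$, and it is nonexpansive by weak lower semicontinuity of the norm. ∎

## 6. Applications

Our first application concerns families of mappings with no algebraic structure.

**Corollary 6.1.** *Let $C$ be a closed convex subset of a uniformly convex Banach space, and let $\mathcal T$ be any family of nonexpansive self-mappings of $C$. Suppose that $B\subset C$ is nonempty and bounded, and that $B\subset\overline{T(B)}$ for every $T\in\mathcal T$. Then $\overline{co}\,B$ contains a common fixed point of $\mathcal T$.*

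*Proof.* For each finite subfamily, $B$ contains backward trees of every height and of size $1+\operatorname{diam}B$. By (3.1) and Lemma 2.1, this subfamily has a common fixed point in $\overline{co}\,B$. The weak compactness of $\overline{co}\,B$ completes the proof. ∎

Next we supply the existence statement that complements the uniqueness theorem of Lau and Takahashi [10].

**Corollary 6.2.** *Let $\mathcal S$ be a representation of a reversible semitopological semigroup in a uniformly convex Banach space. Then $W(x)\cap Fix(\mathcal S)\ne\varnothing$ for every $x\in C$. If the norm is Fréchet differentiable, this set is a singleton, and there is exactly one retraction onto $Fix(\mathcal S)$ satisfying (1.1).*

*Proof.* If $P$ satisfies (1.1), then $Px=PT(s)x\in\overline{co}\{T(ts)x:t\in S\}$ for every $s$. So $Px\in W(x)\cap Fix(\mathcal S)$. Now use Theorem 4.2 and Lemma 2.4(ii). ∎

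In concrete cases the averages have a closed form. Let $B^+$ be the positive braid monoid, with generators $\sigma_1,\dots,\sigma_m$ and relations

$$\sigma_i\sigma_{i+1}\sigma_i=\sigma_{i+1}\sigma_i\sigma_{i+1},\qquad\sigma_i\sigma_j=\sigma_j\sigma_i\quad(|i-j|\ge2). \tag{6.1}$$

By Garside [6], $B^+$ embeds in the braid group, and the half twist $\Delta$ satisfies $\Delta B^+=B^+\Delta$ and $\Delta\in\sigma_iB^+\cap B^+\sigma_i$ for each $i$. Hence

$$\Delta^n\in uB^+\cap B^+u\qquad\text{for every positive word }u\text{ with }|u|\le n. \tag{6.2}$$

So $B^+$ is reversible. For $m\ge2$ it is not left amenable, since it generates a group containing a nonabelian free group; see [14]. See also [15] for background on amenability of groups.

**Corollary 6.3.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space with Fréchet differentiable norm. Let $T_1,\dots,T_m$ be nonexpansive self-mappings of $C$ satisfying the relations (6.1), and let $\{T(t)\}$ be the resulting representation of $B^+$. Then, for each $x\in C$,*

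$$z_n=\frac1n\sum_{k=0}^{n-1}\frac1{m^k}\sum_{|u|=k}T(u^{-1}\Delta^{2n})x$$

*converges weakly to a common fixed point of $T_1,\dots,T_m$. Here $u$ runs over the words in $\sigma_1,\dots,\sigma_m$. In a Hilbert space, moreover,*

$$\frac1m\sum_{i=1}^m\|T_iz_n-z_n\|^2\le\frac{(\operatorname{diam}C)^2}n .$$

*Proof.* By (6.2), $t_u=u^{-1}\Delta^{2n}$ belongs to $B^+\Delta^n$ for $|u|\le n$. Also $\sigma_it_{u\sigma_i}=t_u$. So $z_n$ is the mean of an exact backward tree, and its weak cluster points are common fixed points by (3.1) and Lemma 2.1. For each $s\in B^+$, (6.2) gives $B^+\Delta^n\subset B^+s$ for large $n$. Hence the cluster points lie in $W(x)$, and they coincide by Lemma 2.4(ii). The estimate follows from Remark 3.2. ∎

Finally, we return to the iterative schemes of [19].

**Corollary 6.4.** *Let $S$ be a countable discrete left reversible semigroup. The strong and weak convergence theorems [19, Theorems 3.1 and 4.1] in Hilbert space remain true, with their other hypotheses unchanged, when the left regular sequence of means is replaced by the sequence $\{\lambda_n\}$ of Section 5.*

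*Proof.* In [19], left regularity is used only to show that the weak cluster points of the iterates $x_n$ belong to $Fix(\mathcal S)$. The arguments there give, for any sequence of means, a bounded sequence $\{v_n\}\subset C$ with $\|x_n-T(\lambda_n)v_n\|\to0$; see formula (3.11) and Step 4 of Theorem 4.1 in that paper. By Theorem 5.1(i) and Lemma 2.1, all weak cluster points of $\{T(\lambda_n)v_n\}$, and hence of $\{x_n\}$, lie in $Fix(\mathcal S)$. The rest of both proofs is unchanged. ∎

In particular, the corollary applies to Example 4.5, where no left regular sequence exists.
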